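# Near-minimal gate counts for symplectic quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universality guarantees that a set of generators can produce every element of a group, but it does not say how many gates are needed. For $\mathbb{SP}(d/2)$, the group of symplectic unitaries on $n$ qubits with $d=2^n$, García-Martín, Braccia and Cerezo found a universal set of nearest-neighbor Pauli generators. In this work, we show that every symplectic unitary is exactly a product of $d(d+1)/2+O(n^3d)$ rotations from that set. The first term is the dimension of the group, so it cannot be lowered. Every gate is counted, and no ancillas are used. More generally, we prove the same statement, with another power of $n$, for *every* universal set of Pauli strings. The gate count therefore exceeds the dimension by at most its square root, up to logarithmic factors. The proof combines the mod-2 cohomology of the Pauli group with a rank-reduction procedure. Finally, we extend the result to the special unitary group.

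## I. Introduction

The first question about a family of parametrized gates is which group it generates. García-Martín, Braccia and Cerezo [1, Theorem 1] proved that the nearest-neighbor Pauli operators

$$
\mathcal G=\{Y_i\}_{i=1}^n\cup\{X_iY_{i+1},\,Y_iX_{i+1}\}_{i=2}^{n-1}\cup\{X_1,\,Z_1Z_2\}
\tag{1}
$$

generate the compact symplectic group $\mathbb{SP}(d/2)$. The Lie algebras generated by Pauli strings have been classified, first for translationally invariant chains [2] and then in general [3–5]. Minimal generating sets, and the cost of compiling a single Pauli rotation, are studied in [6].

The next question is how many gates a general element of the group requires. This number is known as the order of generation. It is at least the dimension of the group, and it can be arbitrarily large already for two rotation axes in three dimensions [7,8].

Recursive Cartan decompositions give circuits with $O(d^2)$ gates [9], and a symplectic version appears in [10]. Some decompositions use the optimal number of continuous parameters [10,11], but they also contain order $d^2$ fixed entangling gates. Once all gates are counted, they miss the dimension by a constant factor, before any cost of translating to a prescribed generating set. Wierichs, Kottmann and Killoran [12] proposed templates with optimal parameter and two-qubit gate counts, including symplectic ones. They conjecture universality and give numerical evidence for $n\le5$.

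In this work, we determine the order of generation of $\mathbb{SP}(d/2)$ up to a relative error that is exponentially small in $n$. The result holds for $\mathcal G$ and for every other universal Pauli set, whatever its locality or connectivity.

We begin by extracting from the generating set a chain of subsets, each generating an orthogonal or symplectic group on one qubit fewer. We then show that, in each of these groups, a basis vector can be made to satisfy $c$ linear conditions using $c$ gates. This step uses Bott–Samelson manifolds [13], divided differences [14], and Quillen's approach to the cohomology of extraspecial groups [15]. Finally, we factor the target into low-rank gates, in the spirit of the Cartan–Dieudonné theorem and of Knill's synthesis of unitaries from state preparation [16]. The circuits that position these gates are never undone. They stay in a smaller group and are absorbed at the next level of the chain.

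## II. Preliminaries

We take $n\ge3$ and use the form $\Omega=iY\otimes\mathbb 1^{\otimes n-1}$. The dimension of $\mathbb{SP}(d/2)$ is $\Delta=d(d+1)/2$. A set $\mathcal S$ of Pauli strings is *universal* if the Lie closure of $i\mathcal S$ is $\mathfrak{sp}(d/2)$. The *length* of $U$ is the least $L$ for which

$$
U=\prod_{l=1}^{L}e^{i\theta_lH_l},\qquad H_l\in\mathcal S,\quad\theta_l\in\mathbb R .
\tag{2}
$$

We write $L(\mathcal S)$ for the largest length of an element of the group.

Identify the quaternions $\mathbb H$ with the real span of $\mathbb 1,iX,iY,iZ$. Then $\mathbb{SP}(d/2)$ consists of the unitaries in the real span of the finite group

$$
\mathcal P_V=\pm\{\mathbb 1,iX,iY,iZ\}\otimes\{\mathbb 1,X,iY,Z\}^{\otimes n-1}.
$$

The quotient $V=\mathcal P_V/\{\pm1\}\cong\mathbb F_2^{2n}$ carries a quadratic form $Q$ with polar form $\langle\cdot,\cdot\rangle$, defined by

$$
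g^2=(-1)^{Q(g)},\qquad gg'=(-1)^{\langle g,g'\rangle}g'g .
$$

An element $\gamma$ with $Q(\gamma)=1$ will be called an *axis*, and $e^{\theta\gamma}$ a *Pauli rotation*. The axes are the operators $\pm iP\in\mathfrak{sp}(d/2)$ with $P$ a Pauli string [1, Proposition 1]. We identify $H\in\mathcal S$ with the axis $iH$. The largest length of a Pauli rotation is denoted by $\kappa(\mathcal S)$. Conjugation by $e^{\pi\gamma/4}$ preserves $\mathcal P_V$ and acts on $V$ as the *transvection* $v\mapsto v+\langle v,\gamma\rangle\gamma$.

Let $W\subseteq V$ be a nondegenerate subspace of dimension $2k$. Write $\mathcal P_W$ for its preimage and $\mathcal A_W$ for the real span of $\mathcal P_W$. We can split $W$ into orthogonal planes of which at most one is anisotropic, meaning that $Q=1$ on its three nonzero vectors. This gives identifications

$$
\mathcal A_W=M_N(\mathbb F),\qquad \mathcal P_W=C_{\mathbb F}\otimes\{\mathbb 1,X,iY,Z\}^{\otimes h},\qquad N=2^h .
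\tag{3}
$$

Here either $\mathbb F=\mathbb R$ and $C_{\mathbb F}=\{\pm1\}$, or $\mathbb F=\mathbb H$ and $C_{\mathbb F}$ is the quaternion group $Q_8$. With $f=\dim_{\mathbb R}\mathbb F$, we have $fN^2=4^k$. The group $\mathbb U(\mathcal A_W)$ of unitary elements is $\mathbb O(N)$ or $\mathbb{SP}(N)$. Scalars act on $\mathbb F^N$ from the right.

We will use two classical facts [18]. By Witt's theorem, the orthogonal group $O(W,Q)$ is transitive on vectors with $Q=1$. It is also generated by transvections, except when $\mathbb F=\mathbb R$ and $N=4$.

## III. Gate counts for symplectic unitaries

Our main result, proved in Appendix E, is the following.

**Theorem 1.** *There is an absolute constant $C$ such that every universal set $\mathcal S$ of Pauli strings for $\mathbb{SP}(d/2)$ satisfies*

$$
\frac{d(d+1)}2\;\le\;L(\mathcal S)\;\le\;\frac{d(d+1)}2+C\,\kappa(\mathcal S)\,n^2d,
\qquad \kappa(\mathcal S)\le n^{C}.
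\tag{4}
$$

For the set in Eq. (1), we show in Appendix F that $\kappa(\mathcal G)=O(n)$. This gives the quantitative form of Theorem 1 of [1].

**Corollary 1.** *Every element of $\mathbb{SP}(d/2)$ is a product of at most $d(d+1)/2+O(n^3d)$ one- and two-qubit nearest-neighbor rotations with generators in $\mathcal G$.*

Let us comment on these statements. First, Eq. (4) says that $L(\mathcal S)=\Delta+\widetilde O(\sqrt\Delta)$, with no free gates of any kind. Second, the upper bound covers every target, while the lower bound applies to almost every target. Third, all universal Pauli sets have the same order of generation up to a factor $1+2^{-n}n^{O(1)}$. The polynomial cost of simulating one generating set by another appears only in the error term.

The next three sections present the ingredients of the proof.

## IV. Nested subsets of generators

For a chain of qubits, smaller groups are obtained by leaving some qubits idle. A general Pauli set has no such geometry, but it always has an algebraic substitute. We prove the following in Appendix A.

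**Proposition 1.** *Every universal set $\mathcal S$ contains subsets $\mathcal S_3\subset\dots\subset\mathcal S_n$ such that $\mathcal S_k$ is a basis of a nondegenerate subspace $W_k$ of dimension $2k$, and the transvections of $\mathcal S_k$ generate $O(W_k,Q)$.*

The algebra $\mathcal A_{W_k}$ may be real for some $k$ and quaternionic for others, so we treat both cases.

## V. Steering a basis vector into a subspace

Almost all gates in our circuits come from the next proposition, whose proof is in Appendix B.

**Proposition 2.** *Let $W$ be as in Eq. (3), and let $\mathcal T\subset\mathcal P_W$ be a set of axes whose transvections generate $O(W,Q)$. Let $E\subseteq\mathbb F^N$ be a nonzero $\mathbb F$-subspace of real codimension $c$. Then there are a standard basis vector $e_x$ and a product $g$ of at most $c$ rotations with axes in $\mathcal T$ such that $ge_x\in E$.*

The proof is a parity argument. Shifting an angle by $\pi/2$ inserts an element of $\mathcal P_W$, which can be moved to the end of the circuit by changing the signs of other angles. After dividing by these symmetries, a suitable circuit maps onto projective space with odd degree. The points with at most $c$ nonzero angles form the $c$-skeleton of the parameter space, and this skeleton still detects subspaces of codimension $c$.

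## VI. From subspaces to unitaries

Let $p$ project onto a joint eigenspace of some commuting Hermitian elements of $\mathcal P_V$. By a *controlled gate* we mean either $\mathbb 1-2p$ or $\exp(\theta\gamma p)$, where $\gamma$ is an axis commuting with those elements. Barrington's commutator trick [17] shows that these gates are inexpensive (see Appendix C).

**Proposition 3.** *A controlled gate is a product of $O(n^2)$ Pauli rotations.*

In Appendix D we use Proposition 2 to position controlled gates one at a time.

**Proposition 4.** *Let $W$ and $\mathcal T$ be as in Proposition 2, with $\dim W=2k$, and put $\mathcal A=\mathcal A_W$. Let $a\in\mathcal P_V\setminus\{\pm1\}$ commute with $\mathcal A$. Every unitary $u\in\mathcal A+\mathcal Aa$ can be written as $u=wu'$ with $u'\in\mathbb U(\mathcal A)$. Here $w$ is a product of at most $4^k/2$ rotations with axes in $\mathcal T$ and at most $3\cdot2^k$ controlled gates.*

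Each controlled gate enlarges the fixed space of an auxiliary unitary. When that space has dimension $r$, the next gate can act along any vector orthogonal to it. We therefore pay for $fr$ conditions rather than for an entire state.

A Cartan decomposition shows that three applications of Proposition 4 take us from $W_{k+1}$ to $W_k$. The steering circuits then contain at most

$$
\sum_{k=3}^{n-1}\frac32\,4^k<\frac{d^2}2
\tag{5}
$$

rotations in total. There are $O(d)$ controlled gates, and these account for the error term in Theorem 1.

## VII. The special unitary group

One more application of Proposition 4 reaches all unitaries. We define $L(\mathcal S)$ for $\mathbb{SU}(d)$ as in Eq. (2), and prove the following in Appendix G.

**Theorem 2.** *Every set $\mathcal S$ of Pauli strings with Lie closure $\mathfrak{su}(d)$ satisfies*

$$
d^2-1\le L(\mathcal S)\le d^2-1+n^{C}d,
$$

*where $C$ is an absolute constant.*

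## VIII. Conclusions

We have shown that, for Pauli generators, universality in the symplectic or special unitary group already implies a nearly minimal gate count. In particular, the nearest-neighbor generators of [1] are as efficient as the set of all symplectic Pauli strings, up to an exponentially small relative correction.

Several questions remain. We have not decided whether $L(\mathcal S)$ equals the dimension exactly. The sequence of generators in our circuits depends on the target, so our results do not settle the conjecture on fixed templates in [12]. The steering angles come from an existence argument, and it would be useful to compute them in time polynomial in $d$.

## Appendix A: Proof of Proposition 1

Here we construct the chain $\mathcal S_3\subset\dots\subset\mathcal S_n$.

The graph of a Pauli set joins its anticommuting elements. Call six vertices a *core* if their induced graph can be turned into the $E_6$ Dynkin diagram by repeatedly replacing a vertex with its product with a neighbor. A core is connected and is a basis of a nondegenerate space.

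We use the following form of the classification in [19–21] (see [3,4] for the language of Pauli Lie algebras). For independent Pauli strings with a connected graph:

1. If there is no core, their Lie closure is a direct sum of copies of some $\mathfrak{so}(r)$.
2. If there is a core and their span is nondegenerate, their transvections generate the orthogonal group of the quadratic form that equals $1$ on the strings and has the commutation form as its polar form.

*Proof.* The graph of $\mathcal S$ is connected because $\mathfrak{sp}(d/2)$ is simple. The set spans $V$ because the algebra acts irreducibly.

Tensoring each generator with $Z$ on its own extra qubit gives independent strings with the same graph. Their Lie closure maps onto $\mathfrak{sp}(d/2)$, which for $n\ge3$ is not a simple factor of any $\mathfrak{so}(r)$. Hence $\mathcal S$ contains a core $\mathcal C$.

We extend $\mathcal C$ to a connected basis $\mathcal S_n\subseteq\mathcal S$, one element at a time. While the current span is proper, some generator outside it anticommutes with a chosen element. Otherwise no edge would join the generators inside the span to those outside.

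Now suppose that $k\ge4$ and that $\mathcal S_k\supset\mathcal C$ is a connected basis of a nondegenerate space. Delete a vertex at maximal distance from $\mathcal C$. The remaining graph $\Gamma$ is connected, and its span has a one-dimensional radical. Write the nonzero radical vector as $z=\sum_{v\in T}v$, with $T$ a set of vertices. Since $\mathcal C$ is nondegenerate, $T\not\subseteq\mathcal C$.

We claim that some $v\in T\setminus\mathcal C$ is not a cut vertex. Suppose otherwise. Choose $v\in T\setminus\mathcal C$ and a component $K$ of $\Gamma-v$ not containing $\mathcal C$, with $|K|$ minimal. The graph $\Gamma-K$ is connected, so a vertex of $T\cap K$ would cut off a smaller component. Thus $T\cap K=\emptyset$. A neighbor $y\in K$ of $v$ then has exactly one neighbor in $T$. This gives $\langle y,z\rangle=1$, a contradiction.

Deleting a vertex given by the claim leaves a connected set $\mathcal S_{k-1}\supseteq\mathcal C$. It spans a complement of the radical, which is nondegenerate. We iterate and apply fact 2 to each $\mathcal S_k$. ∎

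## Appendix B: Proof of Proposition 2

In this appendix we show that $c$ rotations suffice to enter a subspace of codimension $c$.

All cohomology has coefficients in $\mathbb F_2$, and $H^*(G)$ is the cohomology of the classifying space $BG$. We write $\operatorname{tr}$ for the transfer and $\mathrm e(E)$ for the top Stiefel–Whitney class of a real representation $E$. The standard facts about these objects that we use can be found in [22].

Put $\mathcal P=\mathcal P_W$ and $m=fN$. Then $H^1(\mathcal P)$ is the space of linear forms on $W$. Let $z_l$ be the matrix $Z$ on the $l$-th real factor in Eq. (3). The stabilizer of the line $e_0\mathbb F$ is the diagonal subgroup

$$
\mathcal D=C_{\mathbb F}\times\langle z_1,\dots,z_h\rangle .
$$

Its subgroup $A=\langle-1,z_1,\dots,z_h\rangle$ has $H^*(A)=\mathbb F_2[x,t_1,\dots,t_h]$, with variables dual to the listed generators.

### 1. Divided differences

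Let $G\subseteq\mathcal P$ contain an axis $\gamma$, and let $G_\gamma$ be the compact group generated by $G$ and the rotations $e^{\theta\gamma}$. The quotient $G_\gamma/G$ is a circle, parametrized by $\theta$ modulo $\pi/2$. Thus $\pi:BG\to BG_\gamma$ is a circle bundle whose fiber represents the loop $\gamma$.

Choose a linear form $\xi$ with $\xi(\gamma)=1$. By the Leray–Hirsch theorem, each class is uniquely of the form $\varphi=\varphi_0+\xi\varphi_1$ with $\varphi_0,\varphi_1\in\operatorname{im}\pi^*$. Integration along the fiber defines an operator of degree $-1$,

$$
\partial_\gamma\varphi=\pi^*\pi_!\varphi=\varphi_1 .
$$

It has the following properties.

**(a)** It commutes with multiplication by $\operatorname{im}\pi^*$. This image contains the linear forms vanishing on $\gamma$. It also contains $\mathrm e(E)$ whenever $E$ extends to $G_\gamma$.

**(b)** It commutes with restriction and transfer between subgroups containing $\gamma$, and with pullback along a projection $G\times G'\to G$. In each case one circle bundle is the pullback of the other. Moreover, automorphisms of $\mathcal P$ extend linearly to $\mathcal A_W$, so they permute the operators $\partial_\gamma$ as they permute the axes.

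**(c)** Let $s_\gamma$ be induced by conjugation with $e^{\pi\gamma/4}$, and put $\alpha_\gamma=\langle\cdot,\gamma\rangle$. This conjugation is inner in $G_\gamma$, so it fixes $\operatorname{im}\pi^*$. It sends $\xi$ to $\xi+\alpha_\gamma$. Hence

$$
s_\gamma\varphi=\varphi+\alpha_\gamma\,\partial_\gamma\varphi .
\tag{B1}
$$

**(d)** By (a), we have $\partial_\gamma(\xi\varphi)=\varphi+\big(\xi+\partial_\gamma(\xi^2)\big)\partial_\gamma\varphi$.

### 2. Classes of low degree

Call a class in $H^*(\mathcal P)$ *visible* if it restricts nontrivially to the image of $\mathcal D$ under some automorphism of $\mathcal P$. The invisible classes form an ideal that is stable under automorphisms.

**Lemma 1.** *If $\varphi$ is visible and $0<\deg\varphi<m/2$, then $\partial_\gamma\varphi$ is visible for some axis $\gamma$.*

*Proof.* If $m\le4$, then $m=4$ and $\varphi$ is a nonzero linear form. The axes span $W$ in this case, so $\partial_\gamma\varphi=\varphi(\gamma)=1$ for some $\gamma$.

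Let $m\ge8$, and suppose that every $\partial_\gamma\varphi$ is invisible. By (b), we may assume that $\psi=\varphi|_{\mathcal D}\ne0$. Transvections generate $O(W,Q)$. An automorphism acting trivially on $W$ is inner, so it acts trivially on cohomology. By Eq. (B1), $\varphi$ is therefore invariant under all automorphisms, modulo invisible classes. In particular, $\psi$ is invariant under the automorphisms of $\mathcal P$ that preserve $\mathcal D$.

These automorphisms include conjugations by $X$ matrices and by CNOT circuits. On $H^*(A)$ they induce all shifts $x\mapsto x+\lambda\cdot t$, with $\lambda\in\mathbb F_2^h$, and all invertible linear changes of $t$.

No nonzero homogeneous polynomial $\chi$ with $0<\deg\chi<N/2$ has these symmetries. Indeed, $\chi(x,t)-\chi(0,t)$ has the $N$ distinct roots $x=\lambda\cdot t$, so $\chi$ is independent of $x$. By Dickson's theorem [22], the $GL_h(\mathbb F_2)$-invariants of $\mathbb F_2[t]$ are generated in degrees $2^h-2^l$ with $0\le l<h$. All these degrees are at least $N/2$.

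If $\mathbb F=\mathbb R$, then $\mathcal D=A$ and $m=N$, so we have a contradiction.

If $\mathbb F=\mathbb H$, then $H^*(\mathcal D)=H^*(Q_8)[t]$, where

$$
H^*(Q_8)=\mathbb F_2[u,v,\zeta]\big/(u^2+uv+v^2,\;u^2v+uv^2).
$$

Here $u,v$ are dual to the quaternion units $\mathbf i,\mathbf j$, and $\zeta=\mathrm e(e_0\mathbb H)$ has degree four. A basis of $H^*(\mathcal D)$ over $\mathbb F_2[\zeta,t]$ is $1,u,v,u^2,v^2,uv^2$. Write

$$
\psi=c_0+c_1u+c_2v+c_3u^2+c_4v^2+c_5uv^2 .
$$

By (b), $\partial_{\mathbf i}\psi=\partial_{\mathbf j}\psi=0$. Property (a) gives $\partial_{\mathbf i}\psi=c_1+c_3v+c_5v^2$, so $c_1=c_3=c_5=0$. Then $\partial_{\mathbf j}\psi=c_2+c_4u$, so $\psi\in\mathbb F_2[\zeta,t]$.

The gate that applies $\mathbf j$ controlled on the $l$-th real factor normalizes $\mathcal P$. It sends $\mathbf i$ to $\mathbf iz_l$, and it fixes $\mathbf j$, every $z_{l'}$ and the line $e_0\mathbb H$. Hence $\psi$ is invariant under $t_l\mapsto t_l+u$ with $\zeta$ fixed. Comparing the coefficients of $u$ and $u^2$, we find that $\binom\nu1$ and $\binom\nu2$ are even for every exponent $\nu$ of $t_l$ in $\psi$. Thus $4$ divides $\nu$.

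Since $\zeta|_A=x^4$, it follows that $\psi|_A=\chi^4$ with $\chi\ne0$ and $0<\deg\chi<m/8=N/2$. Taking fourth powers is injective, so $\chi$ has the symmetries above. This is again a contradiction. ∎

### 3. The class of a coordinate line

Define

$$
\delta=\operatorname{tr}_{\mathcal D}^{\mathcal P}\,\mathrm e\big((e_0\mathbb F)^\perp\big)\in H^{m-f}(\mathcal P).
$$

**Lemma 2.** *There are $\tau_1,\dots,\tau_{m-f}\in\mathcal T$ with $\partial_{\tau_1}\cdots\partial_{\tau_{m-f}}\delta=1$.*

*Proof.* We first allow arbitrary axes and argue by induction on $h$. For $h=0$ we have $\delta=1$.

Let primes denote the objects for the first $h-1$ real factors. Put $G=\mathcal P'\times\langle z_h\rangle$, which has index two in $\mathcal P$, and let $E_\pm$ be the eigenspaces of $z_h$. The Whitney product formula and the projection formula give

$$
\delta=\operatorname{tr}_G^{\mathcal P}\big(\mathrm e(E_-)\,\delta'\big).
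$$

Rotations about axes of $\mathcal P'$ preserve $E_-$. By (a), (b) and induction, their divided differences take $\delta$ to

$$
\beta=\operatorname{tr}_G^{\mathcal P}\mathrm e(E_-),\qquad\deg\beta=m/2 .
$$

We compute two restrictions of $\beta$ using the double coset formula.

- On $\mathcal D$, we obtain $\mathrm e(E_-)+\mathrm e(E_+)$. On $A$, these two terms are the products of $(x+\lambda\cdot t)^f$ over $\lambda_h=1$ and over $\lambda_h=0$. They differ by unique factorization, so $\beta|_{\mathcal D}\neq0$.
- On $\mathcal D'\times\langle X_h\rangle$, we obtain a transfer from $\mathcal D'$. Every class on this direct factor is a restriction, and the transfer of a restriction is twice the original class. Thus $\beta$ restricts to zero.

For $\gamma=iY_h$, conjugation by $e^{\pi\gamma/4}$ exchanges these two subgroups. Hence $\beta+s_\gamma\beta$ is visible, and so is $\partial_\gamma\beta$ by Eq. (B1). This class has degree $m/2-1$. Repeated use of Lemma 1 takes it to a nonzero class of degree zero, which is $1$. This completes the induction.

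It remains to use only axes in $\mathcal T$. The transvections of $\mathcal T$ act transitively on axes up to sign. By (b) and (c), every $\partial_\gamma$ therefore lies in the algebra generated by the $\partial_\tau$, with $\tau\in\mathcal T$, and by multiplication with linear forms. Properties (a) and (d) move all multiplications to the left. We obtain

$$
1=\sum_w a_w\,\partial_w\delta,
$$

where $w$ runs over words in $\mathcal T$ and $a_w\in H^*(\mathcal P)$. Taking the part of degree zero shows that $\partial_w\delta=1$ for some $w$. This word has length $m-f$. ∎

### 4. The parameter space

Take the word from Lemma 2, with length $L=m-f$, and define

$$
\widehat\Sigma=\mathcal P_{\tau_1}\times_{\mathcal P}\cdots\times_{\mathcal P}\mathcal P_{\tau_L},
\qquad\Sigma=\widehat\Sigma/\mathcal P,
\qquad\widetilde\Sigma=\widehat\Sigma/\mathcal D .
$$

Here $\times_{\mathcal P}$ identifies $(g_lg,\,g_{l+1})$ with $(g_l,\,gg_{l+1})$ for $g\in\mathcal P$.

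The space $\Sigma$ is a closed $L$-dimensional manifold, built as a tower of circle bundles. Its $l$-th stage is a pullback of $B\mathcal P\to B\mathcal P_{\tau_l}$. The principal bundle $\widehat\Sigma\to\Sigma$ turns $\delta$ into a class on $\Sigma$. Integrating one circle at a time gives

$$
\langle\delta,[\Sigma]\rangle=\partial_{\tau_1}\cdots\partial_{\tau_L}\delta=1 .
$$

By the definition of the transfer, $\mathrm e((e_0\mathbb F)^\perp)$ then evaluates to $1$ on the finite cover $\widetilde\Sigma$.

Consider the map

$$
\mu:\widetilde\Sigma\to\mathbb FP^{N-1},\qquad[g_1,\dots,g_L]\mapsto g_1\cdots g_L\,e_0\mathbb F .
$$

The bundle associated with $(e_0\mathbb F)^\perp$ is the pullback under $\mu$ of the orthogonal complement of the tautological line bundle. Thus $\mu^*$ is nonzero in the top degree. We have $H^*(\mathbb FP^{N-1})=\mathbb F_2[q]/(q^N)$ with $\deg q=f$. It follows that $\mu^*q^r\ne0$ for every $r<N$.

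Each point of $\Sigma$ has a unique representative $[e^{\theta_1\tau_1},\dots,e^{\theta_L\tau_L}]$ with $0\le\theta_l<\pi/2$. Specifying which angles are nonzero gives a cell decomposition, which lifts to $\widetilde\Sigma$. Its $c$-skeleton consists of the points with at most $c$ nonzero angles.

Write $c=fr$. The case $r=0$ is trivial, so let $0<r<N$. Restriction to the $c$-skeleton is injective on $H^c$, so $\mu^*q^r$ is nonzero there. On the other hand, the complement of the projective subspace $P(E)$ deformation retracts onto $P(E^\perp)\cong\mathbb FP^{r-1}$, where $q^r=0$. The image of the skeleton must therefore meet $P(E)$.

This gives a product $g$ of at most $c$ rotations, and an element $g'\in\mathcal P$, with $gg'e_0\in E$. Since $g'e_0\mathbb F$ is a coordinate line, Proposition 2 follows. ∎

## Appendix C: Proof of Proposition 3

We now compile a controlled gate into $O(n^2)$ Pauli rotations.

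*Proof.* Write $p=\prod_{l=1}^r(\mathbb 1+z_l)/2$, where the $z_l\in\mathcal P_V$ are independent, commuting and Hermitian, and $r\le n$. The case $r=0$ is immediate.

The $z_l$ span a subspace $J$ on which $Q=0$. The space $V$ is a sum of hyperbolic planes and one anisotropic plane. By Witt's theorem, so is $J^\perp/J$, and each of its vectors with $Q=1$ lies in an anisotropic plane.

In particular, some axis $\gamma$ commutes with all the $z_l$, and $\mathbb 1-2p=\exp(\pi\gamma p)$. It therefore suffices to treat $\exp(\theta\gamma p)$. Choose an axis $\gamma'$ that commutes with the $z_l$ and anticommutes with $\gamma$. The two axes generate a copy of $\mathbb H$. For a unit $\rho$ in this copy, put $\Lambda_p(\rho)=\mathbb 1-p+\rho p$.

With one control,

$$
\exp\big(\theta\gamma(\mathbb 1+z_1)/2\big)=e^{\theta\gamma/2}e^{\theta\gamma z_1/2}.
$$

Euler angles then give every $\Lambda_p(\rho)$ with six Pauli rotations.

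With more controls, split them into two halves, so that $p=p_1p_2$. Every unit quaternion is a group commutator, and

$$
\Lambda_p([\rho_1,\rho_2])=\big[\Lambda_{p_1}(\rho_1),\Lambda_{p_2}(\rho_2)\big].
$$

The resulting recursion uses at most $6\cdot4^{\lceil\log_2r\rceil}\le24r^2$ Pauli rotations. ∎

## Appendix D: Proof of Proposition 4

Here we reduce a unitary in $\mathcal A+\mathcal Aa$ to one in $\mathcal A$.

*Proof.* Let $\sigma$ be the automorphism that fixes $\mathcal A$ and sends $a$ to $-a$. For a unitary $u$, put $S=S(u)=u\sigma(u)^{-1}$. Then $\sigma(S)=S^{-1}$, and $S=\mathbb 1$ exactly when $u\in\mathcal A$.

Let $\Pi$ project onto the fixed vectors of $S$ in $\mathbb C^d$. It is a real polynomial in $S+S^{-1}$, so it belongs to $\mathcal A=M_N(\mathbb F)$. Let $r$ be its rank over $\mathbb F$. We show that, if $r<N$, this rank can be increased using at most $fr$ rotations and three controlled gates.

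Apply Proposition 2 to $\ker\Pi\subseteq\mathbb F^N$, which has real codimension $fr$. It gives $g\in\mathbb U(\mathcal A)$ and a basis vector $e_x$. Replacing $u$ by $g^{-1}u$ replaces $S$ by $g^{-1}Sg$. After this replacement, the projector $p\in\mathcal A$ onto $e_x\mathbb F$ satisfies $p\Pi=0$.

On the range of $\mathbb 1-\Pi$, define the Cayley transform

$$
K=(\mathbb 1+S)(\mathbb 1-S)^{-1},\qquad K^\dagger=\sigma(K)=-K .
$$

Put $K_p=pKp$ and

$$
R=\mathbb 1-p+(K_p-p)(K_p+p)^{-1},
$$

with the inverse taken on the range of $p$. Then $R$ is unitary and $\sigma(R)=R^{-1}$.

For $y\in p\,\mathbb C^d$, let $y'=(\mathbb 1-S)^{-1}y=(K+\mathbb 1)y/2$. Since $py'=(K_p+p)y/2$, we have

$$
Sy'=y'-y=Ry' .
$$

The vectors $y'$ are orthogonal to the range of $\Pi$, and on that range both $S$ and $R$ are the identity. Thus $R^{-1}S$ has a strictly larger fixed space than $S$.

Next we write $R=T\sigma(T)^{-1}$, where $T$ consists of at most three controlled gates.

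- If $a^2=-1$, the identities $K_p^\dagger=\sigma(K_p)=-K_p$ force $K_p$ to be a real multiple of $ap$. Hence $R=\exp(\theta ap)$ for some $\theta$, and we take $T=\exp(\theta ap/2)$.
- If $a^2=1$, put $p_\pm=p(\mathbb 1\pm a)/2$. Then $R=\mathbb 1-p+\rho p_++\rho^{-1}p_-$ for some $\rho\in\mathbb F$ of norm one. We take $T=\mathbb 1-p_++\rho p_+$. For $\mathbb F=\mathbb R$, this is at most one controlled gate. For $\mathbb F=\mathbb H$, Euler angles express it as three.

The operator $S(T^{-1}u)=T^{-1}S\sigma(T)$ is conjugate to $R^{-1}S$. Replacing $u$ by $T^{-1}u$ therefore increases $r$.

After at most $N\le2^k$ steps we reach $r=N$, and the remaining unitary lies in $\mathcal A$. The number of rotations used is at most

$$
\sum_{r=0}^{N-1}fr\le \frac{fN^2}2=\frac{4^k}2 .\qquad∎
$$

## Appendix E: Proof of Theorem 1

We prove in turn the lower bound, the bound on $\kappa$, and the upper bound.

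*Proof.* A word with fewer than $\Delta$ letters defines a smooth map whose image has Haar measure zero. There are finitely many such words. Hence almost every element has length at least $\Delta$.

Eberhard's theorem [23] implies the following. If a generating set of $O^\pm_{2n}(\mathbb F_2)$ or $Sp_{2n}(\mathbb F_2)$ contains a transvection, then its Cayley graph has diameter $n^{O(1)}$, with an absolute exponent. By Proposition 1, this applies to the transvections of $\mathcal S$. Every axis is therefore of the form $\pm g\tau g^{-1}$, with $\tau\in\mathcal S$ and $g$ of length $n^{O(1)}$. This proves that $\kappa=\kappa(\mathcal S)\le n^C$.

For the upper bound, take the chain from Proposition 1. Let $L_k$ be the largest length, with respect to $\mathcal S$, of an element of $\mathbb U(\mathcal A_{W_k})$. Then $L_n=L(\mathcal S)$.

Fix $3\le k<n$, and put $\mathcal A=\mathcal A_{W_k}$ and $\mathcal B=\mathcal A_{W_{k+1}}$. The plane $W_{k+1}\cap W_k^\perp$ is spanned by anticommuting elements $a,b$, which we can choose with $b^2=-1$. Both commute with $\mathcal A$. We claim that the identity component of $\mathbb U(\mathcal B)$ is contained in

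$$
\mathbb U(\mathcal A+\mathcal Aa)\;\mathbb U(\mathcal A+\mathcal Ab)\;\mathbb U(\mathcal A+\mathcal Aa).
\tag{E1}
$$

Conjugation by $a$ is an involution of this component, with fixed points in $\mathcal A+\mathcal Aa$. Its $-1$ eigenspace $\mathfrak p$ in the Lie algebra consists of the anti-Hermitian elements $Mb+M'ab$ with $M,M'\in\mathcal A$. Let $\mathfrak a\subseteq\mathfrak p$ consist of the elements $\Theta b$ with $\Theta\in M_N(\mathbb F)$ real and diagonal. We have

$$
[\Theta b,\;Mb+M'ab]=-[\Theta,M]+(\Theta M'+M'\Theta)a .
$$

If this vanishes for every $\Theta$, then $M'=0$ and $M$ is diagonal. Since $M$ is Hermitian, it is also real. Thus $\mathfrak a$ is maximal abelian in $\mathfrak p$. By the Cartan decomposition [24], a compact connected Lie group with an involution equals $K\exp(\mathfrak a)K$, where $K$ is the fixed subgroup and $\mathfrak a$ is maximal abelian in $\mathfrak p$. This proves the claim.

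If $\mathbb U(\mathcal B)$ is an orthogonal group, one coordinate reflection takes us to its identity component. That reflection is a controlled gate.

Now write $U=u_1u_2u_3$ as in Eq. (E1). Three applications of Proposition 4 give

$$
u_1=w_1u_1',\qquad u_1'u_2=w_2u_2',\qquad u_2'u_3=w_3u_3',
$$

with each $u_l'\in\mathbb U(\mathcal A)$. Hence $U=w_1w_2w_3u_3'$. By Proposition 3, a controlled gate has length $O(\kappa n^2)$. Therefore

$$
L_{k+1}\le L_k+\frac32\,4^k+O(\kappa n^22^k).
$$

The group at level three is $\mathbb{SP}(4)$ or $\mathbb O(8)$. A product of one rotation about each of its axes covers a neighborhood of the identity. By compactness, a bounded number of such products covers the identity component. Allowing for one reflection, we get $L_3=O(\kappa n^2)$.

Summing the recursion and using Eq. (5) gives $L_n\le d^2/2+O(\kappa n^2d)$, which implies Eq. (4). ∎

## Appendix F: Proof of Corollary 1

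The set $\mathcal G$ is universal by [1, Theorem 1], so we only need to show that $\kappa(\mathcal G)=O(n)$.

*Proof.* We ignore phases. A *move* by an axis that anticommutes with $P$ replaces $P$ with their product, and is realized by conjugation with a rotation of angle $\pi/4$. It suffices to turn any axis $P$ into a generator with $O(n)$ moves.

For $i\ge2$, the axes $Z_iY_{i+1}$ and $Y_iZ_{i+1}$ are one move away from generators. We may therefore also move by them at constant cost.

Suppose that the last nontrivial factor of $P$ is $P_j$, with $j\ge3$. Put $s=Y_{j-2}X_{j-1}$ if $j\ge4$, and $s=Z_1Z_2$ if $j=3$.

First suppose that $P_{j-1}\in\{\mathbb 1,Y\}$. One of $Y_{j-1}X_j$ and $Y_{j-1}Z_j$ anticommutes with $P$, and both anticommute with $s$. Moving by that one if necessary, we arrange that $P$ anticommutes with $s$, while keeping $P_{j-1}\in\{\mathbb 1,Y\}$ and $P_j\ne\mathbb 1$. A move by $s$ then gives $P_{j-1}\in\{X,Z\}$.

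Once $P_{j-1}\in\{X,Z\}$, one more move clears site $j$. If $P_j\in\{X,Z\}$, we move by $Y_{j-1}P_j$. If $P_j=Y$, we move by whichever of $X_{j-1}Y_j$ and $Z_{j-1}Y_j$ anticommutes with $P$.

After $O(n)$ moves, the axis is supported on the first two qubits. It is then one of

$$
X_1,\quad Y_1,\quad Z_1,\quad Y_2,\quad\{X_1,Y_1,Z_1\}\cdot\{X_2,Z_2\}.
$$

Each of these ten axes is a bounded number of moves away from one of $X_1,Y_1,Y_2,Z_1Z_2$. ∎

## Appendix G: Proof of Theorem 2

Finally, we give the changes needed for $\mathbb{SU}(d)$. The lower bound follows from the same dimension count.

*Proof.* Replace $\mathcal P_V$ by the Pauli group with phases $\pm1,\pm i$. Its quotient $V$ by $\pm1$ has dimension $2n+1$, and the radical is spanned by $i\mathbb 1$. The set $i\mathcal S$ spans $V$, since the group it generates contains $iP$ for every nonidentity Pauli string $P$, and hence also $i\mathbb 1$.

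For $n\ge3$, the algebra $\mathfrak{su}(d)$ is simple and is not a factor of any $\mathfrak{so}(r)$. As in Appendix A, there is therefore a connected basis in $\mathcal S$ that contains a core. The cut-vertex argument of that appendix removes one element and leaves a connected basis of a nondegenerate space $W_n$ of dimension $2n$, still containing the core. The rest of the chain is constructed as before.

The proofs of Propositions 2 and 4 are unchanged. For $\mathcal A=\mathcal A_{W_n}$ and $a=i\mathbb 1$, we have $\mathcal A+\mathcal Aa=M_d(\mathbb C)$. One application of Proposition 4, followed by the recursion in Appendix E, expresses any target using at most $d^2$ rotations from $\mathcal S$, together with $O(d)$ controlled gates and $O(1)$ further Pauli rotations.

A controlled gate is a product of at most two phase gates $e^{i\theta p}$, where $p$ projects onto a joint eigenspace of commuting Paulis. A Clifford circuit of size $O(n^2)$ conjugates each of these to a multiply controlled phase [25]. The latter needs $O(n^2)$ two-qubit gates and no ancillas [26]. Thus a controlled gate is a product of $O(n^2)$ Pauli rotations, up to a global phase. The total leftover phase is a scalar matrix in $\mathbb{SU}(d)$, so it is a product of at most $d-1$ diagonal Pauli rotations.

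Every Pauli string is reached from a generator by nested commutators. The transvections of $\mathcal S$ therefore generate all transvections of $\mathbb F_2^{2n}$, and hence the group $Sp_{2n}(\mathbb F_2)$. By [23], each Pauli rotation has length $n^{O(1)}$. The total length is at most $d^2+n^{O(1)}d$. ∎
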